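\documentclass[11pt]{article}
\usepackage[margin=1.25in]{geometry}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[authoryear,round]{natbib}
\usepackage{hyperref}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}{\mathbb{I}}
\renewcommand{\S}{\mathcal S}
\newcommand{\A}{\mathcal A}
\newcommand{\M}{\mathcal M}
\newcommand{\B}{\mathcal B}
\newcommand{\Cc}{\mathcal C}
\newcommand{\Ic}{\mathcal I}
\newcommand{\Oc}{\mathcal O}
\newcommand{\Pc}{\mathcal P}
\newcommand{\D}{\mathsf D}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Lsh}{L^{\mathrm{sh}}}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{condition}{Condition}

\title{The Smoothed Regret of Offline Reinforcement Learning:\\ A $1/n$ Rate for General Model Classes under Single-Policy Coverage}
\author{Claude}
\date{Autonomous unpublished manuscript}

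\begin{document}
\maketitle

\begin{abstract}
We ask how fast the regret of offline reinforcement learning vanishes on typical instances when the learner has an arbitrary finite model class $\M$ and the data cover only the optimal policy. The worst-case rate is $n^{-1/2}$, and the margin condition that is expected to hold generically cannot guarantee more than $n^{-2/3}$. We show that the typical rate, in the sense of smoothed analysis, is nonetheless $1/n$. If the known part of the reward is perturbed once by independent Laplace noise of scale $\sigma$, a new estimator has expected regret $\tilde O(C\log^2|\M|/(\sigma n))$, up to factors polynomial in the horizon and the number of actions. Here $C$ bounds the concentrability of the optimal policy alone. We assume no margin, gap, linearity or regularization, and the data distribution may be unknown and chosen after the perturbation. The estimator selects the least fragile of the plausible models. Its analysis rests on a deterministic inequality that bounds the regret between any two models by their squared distance times the sum of their fragilities. The dependence on $n$, $C$ and $\sigma$ is optimal up to logarithms, while max-min pessimism stays at $n^{-1/2}$. The $1/n$ rate persists with just one random number per stage and action. The constant is then exponential in the horizon, and we prove that it must be.
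\end{abstract}

\section{Introduction}

In offline reinforcement learning (RL), a policy has to be chosen from $n$ logged transitions with no further experimentation. The standard guarantees bound its regret by order $n^{-1/2}$. \citet{hu2021} observed much faster convergence in simulation and explained it by a \emph{margin condition}: the probability that the two best actions are within $\delta$ of each other is $O(\delta^\alpha)$. They argued that $\alpha=1$ should be expected generically, and they obtained the rate $1/n$ for linear classes when the data cover every feature direction.

That explanation weakens in the setting of most interest, where the function class is general and coverage is partial. With $\alpha=1$ and a mean squared error of order $1/n$, their bounds give $n^{-2/3}$ if all policies are covered and $n^{-1/3}$ if only the optimal policy is. No sharper use of the margin can restore $1/n$, since $n^{-2/3}$ is a lower bound under $\alpha=1$ even for a class with two members. This raises the question of whether $1/n$ is a feature of well-covered linear problems or of typical offline RL problems in general.

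In this paper we show that it is the latter. We make ``typical'' precise through smoothed analysis \citep{spielman2004}. An adversary picks a Markov decision process (MDP) and a class of models containing it. The rewards are then slightly perturbed. Finally the adversary, who sees the perturbation, picks any data distribution that covers the resulting optimal policy. Our main result (Theorem~\ref{thm:main}) is an estimator whose expected regret is at most of order
\[
\frac{C\,A\,H^7\,\log|\M|\,\log(n|\M|)\,\log n}{\sigma\,n},
\]
where $A$ is the number of actions, $H$ the horizon, $C$ the single-policy concentrability bound and $\sigma$ the size of the perturbation. Nothing is assumed about the class beyond its cardinality and that it contains the truth. To our knowledge, this is the first $1/n$ rate for unregularized offline RL with a general class at an arbitrary level of single-policy concentrability. We complement it with lower bounds, and we show that how much randomness the perturbation has decides whether the dependence on the horizon is polynomial or exponential.

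\subsection{Set Up}

We consider episodic MDPs with horizon $H$, an action set $\A$ of size $A\ge2$, and a finite state space split into layers $\S=\S_1\cup\dots\cup\S_H$. The initial distribution $P_0$ on $\S_1$ is known; an unknown one can be modeled by adding a layer. A \emph{model} $M$ specifies, for each $(s,a)$, a law $P_M(\cdot\mid s,a)$ for an outcome $r\in[0,1]$ and a state $s'$ in the next layer (terminal after layer $H$). Playing $a$ at $s$ earns
\[
\xi(s,a)+r,
\]
where the table $\xi:\S\times\A\to\mathbb R$ is known to the learner. Taking $r\equiv0$ gives the usual setting of known rewards and unknown transitions. In general, $\xi$ can represent known costs of treatment and $r$ an uncertain response.

Let $\pr^\pi_M$ be the law of the trajectory $(s_h,a_h,r_h)_{h\le H}$ under policy $\pi$ in model $M$, and $\E^\pi_M$ its expectation. We write $V^\pi_M(s)$ for the value function and $V^\pi_M$ for its average under $P_0$. The optimal values are $V_M(s)$, $V_M$ and $Q_M(s,a)$, and the gaps are
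\[
\Delta_M(s,a)=V_M(s)-Q_M(s,a)\ge0 .
\]
Let $\pi_M$ be greedy for $Q_M$, with ties broken in a fixed order. Values, gaps and $\pi_M$ all depend on $\xi$.

\paragraph{Notation} The Hellinger distance $\D$ is defined by $\D^2(P,Q)=1-\int\sqrt{dP\,dQ}$. The letter $c$ denotes positive universal constants that may change from line to line.

\subsection{The Offline Reinforcement Learning Problem}

The learner knows a finite class $\M$, with $|\M|\ge2$, that contains the true model $M^*$. It observes $n\ge2$ independent draws
\[
(s_i,a_i)\sim\mu,\qquad (r_i,s_i')\sim P_{M^*}(\cdot\mid s_i,a_i),
\]
where $\mu$ is unknown, and it outputs a policy $\hat\pi$. We abbreviate $\pi^*=\pi_{M^*}$, $Q^*=Q_{M^*}$, $V^*=V_{M^*}$ and $V^\pi=V^\pi_{M^*}$. For $s\in\S_h$ let $d^\pi(s,a)=\pr^\pi_{M^*}(s_h=s,a_h=a)/H$. The single-policy concentrability coefficient is $C^*=\max_{s,a}d^{\pi^*}(s,a)/\mu(s,a)$, with $0/0=0$.

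\subsection{Smoothed Rewards}

The class $\M$ and the model $M^*$ are fixed first. The table $\xi$ is then drawn once, in one of two ways, with $0<\sigma\le1$.

\begin{condition}[Independent noise]\label{cond:ind}
The entries $\xi(s,a)$ are independent, and each has a positive density whose logarithm is $(1/\sigma)$-Lipschitz.
\end{condition}

\begin{condition}[Shared noise]\label{cond:sh}
For $s\in\S_h$ we have $\xi(s,a)=\xi_0(s,a)+\zeta_{h,a}$. Here $\xi_0$ is fixed, the $\zeta_{h,a}$ are independent, and shifting any $\zeta_{h,a}$ by $u$ moves its law by at most $|u|/\sigma$ in total variation.
\end{condition}

Condition~\ref{cond:ind} holds when Laplace noise of scale $\sigma$ is added to an arbitrary table. Condition~\ref{cond:sh} uses only $AH$ random numbers, which may be Laplace, Gaussian, or uniform on an interval of length $\sigma$.

The distribution $\mu$ may depend on $M^*$ and $\xi$ in any way. This freedom is natural, because $\mu$ has to cover a policy that itself depends on $\xi$. Given $C\ge1$, the \emph{smoothed regret} is
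\[
\mathcal R=\E\Big[(V^*-V^{\hat\pi})\,\ind\{C^*\le C,\ \|\xi\|_\infty\le1\}\Big],
\]
where the expectation is over $\xi$ and the data. The restriction on $\|\xi\|_\infty$ only fixes the scale of the rewards. For a table in $[-\frac12,\frac12]$ plus independent Laplace noise, it fails with probability at most $1/n$ once $\sigma\le1/(2\log(n|\S|A))$. The number of states plays no other role.

\subsection{Why a Margin Condition Is Not Enough}\label{sec:example}

Take $H=1$ and two models that differ only at a state of probability $\delta$, where they give one action an advantage of $+\delta$ and $-\delta$, respectively. If all other gaps are large, both satisfy the margin condition with $\alpha=1$. For $\delta\asymp n^{-1/3}$ they cannot be told apart, so some regret of order $\delta^2=n^{-2/3}$ is unavoidable, as in classification \citep{tsybakov2004}.

Smoothing does not remove such pairs. Suppose there are $1/\delta$ equally likely states and $\sigma$ is a constant. Then one of the states can easily have a near tie at scale $\delta$. A class of size $O(1/\delta)$ can contain, for every state, models that alter the truth at that state alone, so the truth has a dangerous rival. What smoothing provides is an asymmetry. The rival is unusual exactly where the near tie happens to be. The truth was fixed before $\xi$ was drawn, so it is unlikely to be unusual there. We next turn this asymmetry into a score that applies to any class and any dynamics.

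\section{A Quadratic Regret Bound for Pairs of Models}\label{sec:pair}

Fix $\varepsilon\in(0,1]$. We call two models \emph{$\varepsilon$-confusable} if neither optimal policy separates them:
\[
\D(\pr^\pi_M,\pr^\pi_{M'})\le\varepsilon\qquad\text{for both }\pi\in\{\pi_M,\pi_{M'}\}.
\]
We define the \emph{fragility} of $M$ through a thought experiment that uses no real data. A forecaster who knows only $\M$ sees samples from $M$ along clearly optimal paths and must predict samples along nearly optimal paths. The model is fragile if this prediction is poor.

The experiment is run for each length $j\le H$ and each scale $t\in\mathcal T=\{1,\frac12,\dots,2^{-J}\}$, where $J=\lceil\log_2\varepsilon^{-2}\rceil$. Its parameters are
\begin{equation}\label{eq:params}
w=20H^2t,\qquad N=t^{-2},\qquad m=t^2/(32\varepsilon^2).
\end{equation}

\paragraph{Prediction error} A \emph{path} is a sequence $\omega=(s_1,a_1,\dots,s_j,a_j)$, and a \emph{design} $S$ is a finite multiset of paths. To observe $S$ is to draw, for each of its elements, $N$ independent samples of $(r,s')$ at the last pair $(s_j,a_j)$. Let $P_M^S$ be the law of these observations $Y_S$ under $M$. For $S\subseteq S'$, let $K^{S'\setminus S}(\cdot\mid Y_S)$ be the Bayes predictive law of $Y_{S'\setminus S}$ under the uniform prior on $\M$, with the design treated as fixed. Define
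\[
\psi_M(S,S')=\E_{Y_S\sim P_M^S}\,\D^2\big(P_M^{S'\setminus S},\,K^{S'\setminus S}(\cdot\mid Y_S)\big).
\]

\paragraph{Inner and outer designs} Let $O_M(s)=\{a:\Delta_M(s,a)\le w\}$. Let $I_M(s)=O_M(s)$ if this set has one element, and $I_M(s)=\emptyset$ otherwise. Give each path the weight
\[
T_M(\omega)=P_0(s_1)\prod_{i<j}P_M(s_{i+1}\mid s_i,a_i).
\]
Draw independently a Poisson number of copies of each path, with mean $mT_M(\omega)$. Then delete each state independently with probability $1/(2H)$, together with all paths through it. Among the remaining copies, let $S^+$ consist of those with $a_i\in O_M(s_i)$ for all $i$, and let $S^-$ consist of those with $a_i\in I_M(s_i)$ for all $i$. The fragility is
\[
L(M)=\sum_{j=1}^H\sum_{t\in\mathcal T}\frac1t\,\E\,\psi_M(S^-,S^+),
\]
where the expectation is over the two designs. It is a deterministic function of $M$, $\M$, $\xi$ and $\varepsilon$. For shared noise we use a variant $\Lsh(M)$, in which $\psi_M(S^-,S^+)$ is replaced by $\sum_{\bar a\in\A^j}\psi_M(S^-_{\bar a},S^+_{\bar a})$. The subscript $\bar a$ keeps only the paths with action sequence $\bar a$.

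\begin{theorem}\label{thm:pair}
Suppose $\|\xi\|_\infty\le1$ and $M,M'\in\M$ are $\varepsilon$-confusable. Then $V_M-V_M^{\pi_{M'}}\le10H\varepsilon$, and
\[
V_M-V_M^{\pi_{M'}}\le c\,H\varepsilon^2\,\big(H+L(M)+L(M')\big).
\]
The same holds with $\Lsh$ in place of $L$.
\end{theorem}

Theorem~\ref{thm:pair} holds for every bounded $\xi$, with no randomness involved. The idea is that two confusable models give the forecaster nearly the same training data. If their optimal policies differ in a costly way, then the models disagree on some nearly optimal paths, and the forecaster must be wrong about at least one of them.

\subsection{Fragility Under Smoothed Rewards}

Fragility can be large for a given $\xi$, and for most $\xi$ some member of $\M$ may be fragile. Each \emph{fixed} model, however, is rarely fragile.

\begin{lemma}\label{lem:ind}
Under Condition~\ref{cond:ind}, every $M\in\M$ satisfies
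\[
\E_\xi L(M)\le c\,AH^5\log|\M|\,\log(2/\varepsilon)/\sigma .
\]
\end{lemma}

\begin{lemma}\label{lem:sh}
Under Condition~\ref{cond:sh}, every $M\in\M$ satisfies
\[
\E_\xi \Lsh(M)\le c\,(2A)^HH^2\log|\M|\,\log(2/\varepsilon)/\sigma .
\]
\end{lemma}

The forecaster has only $\log|\M|$ nats to learn in total. Both lemmas say that near ties of width $w$ carry a share of this information proportional to $w/\sigma$.

\section{Fast Rates Under Single-Policy Concentrability}\label{sec:main}

Set $\kappa=\log(n|\M|)$ and $\varepsilon^2=\min\{1,14CH\kappa/n\}$. The estimator is as follows.
\begin{enumerate}
\item Let $\mathcal U$ be the set of models whose log-likelihood is within $2\kappa$ of the maximum.
\item For each $M\in\mathcal U$, compute the width $W(M)=\max_{M'\in\mathcal U}\D(\pr^{\pi_M}_M,\pr^{\pi_M}_{M'})$.
\item Among the $M\in\mathcal U$ with $W(M)\le\varepsilon$, let $\hat M$ have the least fragility. If there are none, choose any model.
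\item Return $\hat\pi=\pi_{\hat M}$.
\end{enumerate}
Step 3 uses $L$ under Condition~\ref{cond:ind} and $\Lsh$ under Condition~\ref{cond:sh}. The estimator needs neither $\mu$ nor $\sigma$, and it sees only the realized table $\xi$.

\begin{theorem}\label{thm:main}
For every finite class $\M$, every $M^*\in\M$, and every way of choosing $\mu$ from $\xi$,
\[
\mathcal R\le c\,B\,\frac{C\,\log|\M|\,\log(n|\M|)\,\log n}{\sigma\,n},
\qquad
B=\begin{cases}AH^7&\text{under Condition~\ref{cond:ind}},\\ (2A)^HH^4&\text{under Condition~\ref{cond:sh}}.\end{cases}
\]
Moreover, for every fixed $\xi$ with $\|\xi\|_\infty\le1$ and $C^*\le C$, the regret is at most $c\sqrt{CH^3\kappa/n}$ with probability at least $1-1/n$.
\end{theorem}

The estimator thus keeps the usual worst-case rate on every instance and is quadratically faster on typical ones. For contextual bandits, where $H=1$, one random cost per action suffices and $B=2A$.

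If $C^*$ is unknown, one can adapt to it at a fixed confidence level $\beta$. Sum the fragilities over the dyadic values of $\varepsilon^2\in[1/n,1]$, and let $\bar L$ be the bound on the mean of this sum given by Lemma~\ref{lem:ind} or~\ref{lem:sh}. Among the models in $\mathcal U$ whose sum is at most $\bar L/\beta$, choose one of least width. By Markov's inequality and the proof of Theorem~\ref{thm:main}, with probability at least $1-\beta-1/n$ the truth is eligible and has squared width at most $14C^*H\kappa/n$. When $\|\xi\|_\infty\le1$, Theorem~\ref{thm:pair} then bounds the regret by $cC^*H^2\kappa(H+\bar L/\beta)/n$.

\section{Lower Bounds}\label{sec:lower}

We first show that the dependence on $n$, $C$ and $\sigma$ in Theorem~\ref{thm:main} is optimal up to logarithms.

\begin{theorem}\label{thm:lower}
Let $C\ge2$, $k\ge1$, $\sigma\le1/\log(4k)$ and $n\ge Ck/\sigma^2$. Let $\xi$ be centered Laplace noise of scale $\sigma$, either independent or shared. There are a class with $H=1$, $A=2$ and $|\M|=2^k$, and a distribution $\mu$, such that every estimator has $\mathcal R\ge c\,C\log|\M|/(\sigma n)$ for some $M^*\in\M$.
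\end{theorem}

Next, smoothing does not speed up the standard approach to partial coverage. Call an estimator \emph{max-min} if it maximizes $\min_{M\in\hat{\mathcal U}}V^\pi_M$, where $\hat{\mathcal U}\subseteq\M$ is any confidence set that contains the true model with probability at least $0.9$, whichever model is true.

\begin{theorem}\label{thm:pess}
For every $n$ there are a class with $H=1$ and $A=|\M|=2$, a model $M^*$ and a distribution $\mu$ with the following property. For every $\xi$ with $\|\xi\|_\infty\le1/8$, we have $C^*\le2$ and every max-min estimator has expected regret at least $c/\sqrt n$.
\end{theorem}

Finally, the exponential factor under shared noise is real.

\begin{theorem}\label{thm:horizon}
Let $H\ge3$, $A=2$ and $\sigma=1/(100H)$. Let $\xi$ be shared noise with $\xi_0=0$ and $\zeta_{h,a}$ uniform on $[0,\sigma]$. There are a class with $|\M|=2$, a sample size with $\log n=O(H^2)$, and a choice of $\mu$ with $C^*\le2$ for all $\xi$, such that, with $C=2$, every estimator has
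\[
\mathcal R\ge\frac{c\,2^H}{H^4\,\sigma n}\qquad\text{for some }M^*\in\M .
\]
\end{theorem}

Hence no bound of the form $\mathrm{poly}(H,\log n)/(\sigma n)$ holds under Condition~\ref{cond:sh}, although one holds under Condition~\ref{cond:ind}. The separation is specific to sequential problems. When the noise is shared, early decisions can respond to the noise of later stages and steer the optimal policy toward near ties.

\section{Extension to Value-Based Methods}\label{sec:value}

When $\mu$ is fixed in advance and covers all policies, the estimation error cannot align itself with the near ties. No selection rule is then needed, and a short calculation gives the fast rate without a model class.

\begin{theorem}\label{thm:greedy}
Suppose Condition~\ref{cond:ind} or~\ref{cond:sh} holds, $\mu$ does not depend on $\xi$, and $d^\pi\le C\mu$ for all $\pi$. Let $\hat f=\xi+\hat q$, where on each layer $\hat q$ depends only on the data and on $\xi$ in later layers. If $\hat\pi$ is greedy for $\hat f$, then
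\[
\E[V^*-V^{\hat\pi}]\le\frac{CAH}{2\sigma}\,\E\,\|\hat f-Q^*\|_{2,\mu}^2 .
\]
\end{theorem}

Fitted $Q$-iteration has this form with any regression method, since it obtains $\hat q$ by regressing $r+\max_{a'}\hat f(s',a')$ on $(s,a)$, from the last layer backward. The $L_2$ error enters with exponent $2$. The margin bound of \citet{hu2021} with $\alpha=1$ has exponent $4/3$.

\section{Related Literature}

\paragraph{Margins and gaps} The closest work is \citet{hu2021}, which brought the analysis of plug-in classifiers \citep{audibert2007} to offline RL and suggested that fast rates are generic. Gap-dependent bounds are known for tabular \citep{wang2022} and linear \citep{nguyen2023} MDPs. \citet{duan2024} and \citet{wang2026} obtain fast rates for continuous actions from stability or growth conditions. These results place a regularity assumption on the instance. Ours allow any instance and average over a perturbation, so neither kind implies the other.

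\paragraph{Partial coverage} Pessimism gives the rate $n^{-1/2}$ under single-policy coverage in tabular \citep{rashidinejad2021}, linear \citep{jin2021} and general \citep{xie2021} settings. \citet{rashidinejad2021} also obtain $1/n$ for nearly expert data. Our assumptions on the class and the data are essentially those of \citet{uehara2022}, who analyze a max-min estimator over a likelihood-based confidence set. Methods that approximate only $Q^*$ have used gaps or margins to be learnable at all \citep{chen2022,uehara2023}, and \citet{liu2026} show that realizability and completeness alone do not suffice. A model class is a stronger assumption than theirs.

\paragraph{Regularized objectives} Rates of order $1/n$ are available for KL-regularized objectives; see \citet{zhao2026,hao2026} and their references. Entropy regularization corresponds to noise that is redrawn at every visit, which makes the objective smooth. Our noise is drawn once. The resulting MDP is unregularized, and its optimal policy is a discontinuous function of the model.

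\paragraph{Smoothed and Bayesian analysis} That random costs make near ties rare is the content of the isolation lemma \citep{mulmuley1987,beier2006}, and the stability of Laplace perturbations was used by \citet{kalai2005}. \citet{kannan2018} smooth the contexts of linear bandits. Averaging over instances also speeds up bandit regret \citep{lai1987,atsidakou2023}. Theorem~\ref{thm:greedy} is a sequential version of the fact that squared error is a mixture of threshold losses \citep{schervish1989}.

\paragraph{Techniques} We use the mixture bound of \citet{yang1999}, exponential likelihood inequalities as in \citet{zhang2006}, and Le Cam's two-point method, the last here to prove an upper bound. The two-sided form of Theorem~\ref{thm:pair} resembles the pointwise Sobolev inequality of \citet{hajlasz1996}. Resolving each ambiguous pair so that no hypothesis loses often is in the spirit of one-inclusion graphs \citep{haussler1994}.

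\section{Proofs}

\subsection{Preliminaries}

We use the standard properties of $\D$ \citep[see][Section 2.4]{tsybakov2009}. It is a metric and does not increase under data processing. Its square is jointly convex, and $1-\D^2$ is multiplicative over products. Also $\TV\le\sqrt2\,\D$, $\D^2\le\KL/2$, and $\int\min(dP,dQ)\ge(1-\D^2(P,Q))^2/2$. For laws $P,Q$ and kernels $K,K'$, the triangle inequality through $Q\otimes K'$ gives
\begin{equation}\label{eq:cond}
\E_P\,\D^2(K,K')=\D^2(P\otimes K,P\otimes K')\le4\,\D^2(P\otimes K,Q\otimes K').
\end{equation}
We also use a subadditivity result of \citet{foster2024}. If $P,Q$ are laws of a finite sequence $(X_i)$, and $P_i,Q_i$ are the conditional laws of $X_i$ given its predecessors, then
\begin{equation}\label{eq:sub}
\D^2(P,Q)\le7\,\E_P\sum_i\D^2(P_i,Q_i).
\end{equation}
(The triangle inequality gives \eqref{eq:sub} with the length of the sequence in place of $7$. That version would cost a factor $H^2$ in Theorem~\ref{thm:main}.)

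\begin{lemma}\label{lem:psi}
Let $M\in\M$ and $\Phi(S)=\KL\big(P_M^S\,\big\|\,|\M|^{-1}\sum_{M'}P^S_{M'}\big)$.
\begin{enumerate}
\item[(i)] If $S^-\subseteq S\subseteq S'\subseteq S^+$, then $\psi_M(S,S')\le4\psi_M(S^-,S^+)$.
\item[(ii)] If $S_0\subseteq\dots\subseteq S_j$, then $\psi_M(S_0,S_j)\le7\sum_{i=1}^j\psi_M(S_{i-1},S_i)$.
\item[(iii)] We have $0\le\Phi\le\log|\M|$, and $0\le2\psi_M(S,S')\le\Phi(S')-\Phi(S)$ whenever $S\subseteq S'$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $Q=P_M^{S^-}\otimes K^{S^+\setminus S^-}$, so that $\psi_M(S^-,S^+)=\D^2(P_M^{S^+},Q)$. For intermediate designs $S\subseteq S'$, the conditional law of $Y_{S'\setminus S}$ given $Y_S$ under $Q$ is $K^{S'\setminus S}$. Hence (i) follows from \eqref{eq:cond} and data processing, and (ii) follows from \eqref{eq:sub}. For (iii), the mixture dominates $P_M^S/|\M|$. By the chain rule, $\Phi(S')-\Phi(S)$ is the expected KL divergence from $P_M^{S'\setminus S}$ to $K^{S'\setminus S}$.
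\end{proof}

\subsection{Proofs for Section~\ref{sec:pair}}

\begin{proof}[Proof of Theorem~\ref{thm:pair}]
Write $\pi=\pi_M$, $\pi'=\pi_{M'}$, $T=T_M$, $T'=T_{M'}$ and $\underline T=\min(T,T')$. We regard these weights as measures on paths. Let $\D_j$ be the Hellinger distance between $P_M(\cdot\mid s_j,a_j)$ and $P_{M'}(\cdot\mid s_j,a_j)$. By \eqref{eq:cond} and data processing, under either model and either policy,
\begin{equation}\label{eq:stage}
\E\,\D_j^2\le4\varepsilon^2 .
\end{equation}
Fix either policy, and let $(x_i)$ and $(y_i)$ be the probabilities of a family of disjoint events under the two models. Then
\begin{equation}\label{eq:swap}
\sum_i(\sqrt{x_i}-\sqrt{y_i})^2\le2\varepsilon^2,\qquad
\max(x_i,y_i)\le2\min(x_i,y_i)+2(\sqrt{x_i}-\sqrt{y_i})^2 .
\end{equation}
Returns lie in an interval of length $3H$. The means of such a quantity under two laws differ by at most $5H$ times their Hellinger distance.

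Define the regrets and evaluation errors
\begin{align*}
\ell(s)&=V_M(s)-V_M^{\pi'}(s),& u(s)&=V_M^\pi(s)-V_{M'}^{\pi}(s),\\
\ell'(s)&=V_{M'}(s)-V_{M'}^{\pi}(s),& u'(s)&=V_{M'}^{\pi'}(s)-V_M^{\pi'}(s).
\end{align*}
Then $\ell,\ell'\ge0$ and $\ell+\ell'=u+u'$. Averaging over $s_1\sim P_0$ gives the bound $10H\varepsilon$.

For given $j$ and $t$, let $\Pc$ and $\Pc'$ be the sets of length-$j$ paths that follow $\pi$ and $\pi'$, and let $\Cc=\Pc\cap\Pc'$. Let $\Oc$ and $\Ic$ be the sets of paths whose actions all lie in $O_M$ and in $I_M$, respectively, and define $\Oc',\Ic'$ likewise for $M'$. Thus $\Ic\subseteq\Pc\subseteq\Oc$. Set
\[
\B=\B_{j,t}=\big\{\omega\in(\Pc\cup\Pc')\cap\Oc\cap\Oc':\ \omega\notin\Cc\cup\Ic\cup\Ic',\ \D_j>t/2\big\}.
\]

\paragraph{Reducing the regret to the sets $\B_{j,t}$.}
Let $\nu(s)$ and $\nu'(s)$ be the probabilities, under $M$ and $M'$, that $s$ is the first visited state at which $\pi$ and $\pi'$ disagree. They are the same whichever of the two policies is run. Put $\underline\nu=\min(\nu,\nu')$. Since $\ell\le3H$, \eqref{eq:swap} gives
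\begin{equation}\label{eq:first}
V_M-V_M^{\pi'}=\sum_s\nu(s)\ell(s)\le2\sum_s\underline\nu(s)\ell(s)+12H\varepsilon^2 .
\end{equation}

Fix $s\in\S_h$ with $\pi(s)\ne\pi'(s)$, and run $\pi$ in $M'$ from $s$. Let $e_j$ be the mean of $r+V_M(s')$ under $P_M(\cdot\mid s_j,a_j)$ minus its mean under $P_{M'}(\cdot\mid s_j,a_j)$, so that $e_j\le5H\D_j$. Telescoping gives
\[
u(s)=\E^\pi_{M'}\Big[\sum_{j\ge h}e_j\,\Big|\,s\Big],\qquad
\ell'(s)=\E^\pi_{M'}\Big[\sum_{j\ge h}\Delta_{M'}(s_j,a_j)\,\Big|\,s\Big].
\]
Let $\Gamma_j$ be the largest of $\Delta_M(s,\pi'(s))$ and the gaps $\Delta_{M'}(s_i,a_i)$ for $h\le i\le j$. Because $\Delta_M(s,\pi'(s))\le\ell(s)$, we have $\E^\pi_{M'}[\Gamma_j\mid s]\le\ell(s)+\ell'(s)$. If $\Gamma_j>20H^2\D_j$, then $e_j\le\Gamma_j/(4H)$. Otherwise, either $\D_j\le\varepsilon^2$ or $t/2<\D_j\le t$ for some $t\in\mathcal T$. In all cases,
\[
e_j\le\frac{\Gamma_j}{4H}+5H\varepsilon^2+5H\sum_{t\in\mathcal T}t\,\ind\{\D_j>t/2,\ \Gamma_j\le20H^2t\}.
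\]
Suppose $s$ is the first disagreement and the indicator for $t$ equals one. The path up to stage $j$ then follows $\pi$ but not $\pi'$, so it is outside $\Cc\cup\Ic'$. It lies in $\Oc'$. It is not in $\Ic$, because $O_M(s)$ contains both $\pi(s)$ and $\pi'(s)$. So it lies in $\B_{j,t}\cap\Pc$. Summing over $j$ and $s$, and using $\underline\nu\le\nu'$,
\[
\sum_s\underline\nu\,u\le\frac14\sum_s\underline\nu\,(\ell+\ell')+5H^2\varepsilon^2+5H\sum_{j,t}t\,T'(\B_{j,t}\cap\Pc).
\]
The symmetric bound holds for $u'$, with $T(\B_{j,t}\cap\Pc')$. By \eqref{eq:swap}, $T'(\B\cap\Pc)+T(\B\cap\Pc')\le2\underline T(\B)+8\varepsilon^2$. Add the two bounds, use $u+u'=\ell+\ell'$, rearrange, and substitute in \eqref{eq:first} to get
\begin{equation}\label{eq:reduce}
V_M-V_M^{\pi'}\le cH^2\varepsilon^2+cH\sum_{j,t}t\,\underline T(\B_{j,t}).
\end{equation}

\paragraph{Two sets that are rarely sampled.}
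Fix $j$ and $t$. Markov's inequality and \eqref{eq:stage}, applied to both policies, give $T(\B)\le32\varepsilon^2/t^2$.

On a path in $\Ic\setminus\Cc$, the first disagreement $s$ has $w<\Delta_M(s,\pi'(s))\le u(s)+u'(s)$. Now $|u(s)|$ is at most $5H$ times the Hellinger distance between the two laws of the rest of the trajectory under $\pi$. Applying \eqref{eq:cond} to the history stopped at the first disagreement gives $\sum_s\nu(s)u(s)^2\le100H^2\varepsilon^2$. The same holds for $u'$, using $\pi'$. Hence $T(\Ic\setminus\Cc)\le400H^2\varepsilon^2/w^2\le\varepsilon^2/t^2$. By \eqref{eq:params},
\begin{equation}\label{eq:small}
mT(\B)+mT(\Ic\setminus\Cc)\le33/32 .
\end{equation}
By symmetry, the same holds for $T'$ and $\Ic'$.

\paragraph{The two-point argument.}
Consider the experiment that defines $L(M)$. Condition on the set of deleted states, whose law is the same for both models. Call a path \emph{alive} if it avoids that set. Let $S_\Cc$ be the design of sampled alive paths in $\Cc$, and let $Z_M$ be the joint law of $z=(S_\Cc,Y_{S_\Cc})$.

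For an alive $\omega\in\B$, let $E_\omega$ be the event that a single copy of $\omega$ is the only sampled path in $\B\cup(\Ic\setminus\Cc)$. These events are disjoint and independent of $z$. By \eqref{eq:small}, $E_\omega$ has probability at least $mT(\omega)/3$. On $E_\omega$,
\[
S^-\subseteq S_\Cc\subseteq S_\Cc\cup\{\omega\}\subseteq S^+ .
\]
Lemma~\ref{lem:psi}(i) therefore gives
\begin{equation}\label{eq:onemodel}
4\,\E\,\psi_M(S^-,S^+)\ge\frac m3\sum_{\omega\in\B\text{ alive}}\underline T(\omega)\int\D^2\big(P_M^{\{\omega\}},K^{\{\omega\}}(\cdot\mid z)\big)\,Z_M(dz).
\end{equation}
The same inequality holds for $M'$, with the same sets $\B$ and $\Cc$ and the same kernel $K^{\{\omega\}}$.

The laws $Z_M$ and $Z_{M'}$ are those of marked Poisson processes. For Poisson processes with intensities $\lambda,\lambda'$ we have $1-\D^2=\exp(-\frac12\int(\sqrt{d\lambda}-\sqrt{d\lambda'})^2)$. So by \eqref{eq:stage} and \eqref{eq:swap},
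\begin{align*}
-\log\big(1-\D^2(Z_M,Z_{M'})\big)
&\le m\sum_{\omega\in\Cc}\Big(\tfrac12(\sqrt T-\sqrt{T'})^2+N\D_j^2\sqrt{TT'}\Big)\\
&\le m(1+4N)\varepsilon^2\le\tfrac5{32}.
\end{align*}
It follows that $\int\min(dZ_M,dZ_{M'})\ge1/3$.

For $\omega\in\B$, on the other hand, $\D^2(P_M^{\{\omega\}},P_{M'}^{\{\omega\}})=1-(1-\D_j^2)^N\ge1-e^{-1/4}\ge1/5$. By the triangle inequality, the integrands in \eqref{eq:onemodel} for $M$ and $M'$ sum to at least $1/10$ at every $z$. Each path is alive with probability at least $1/2$. Adding the two inequalities and averaging over the deleted states yields
\[
\underline T(\B_{j,t})\le\frac{720}{m}\big(\E\,\psi_M+\E\,\psi_{M'}\big)=\frac{c\,\varepsilon^2}{t^2}\big(\E\,\psi_M+\E\,\psi_{M'}\big),
\]
where each $\psi$ is evaluated at its own model's designs. Substituting in \eqref{eq:reduce} proves the claim for $L$.

For $\Lsh$, run the two-point argument with all sets restricted to the paths with action sequence $\bar a$. The bounds on masses and on $\D(Z_M,Z_{M'})$ remain valid. Then sum over $\bar a$.
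\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:ind}]
Fix $j,t$ and put $\eta=2Aw/\sigma$. We show that
\begin{equation}\label{eq:goal}
\E_\xi\E\,\psi_M(S^-,S^+)\le56H^2\eta\log|\M|.
\end{equation}
Dividing by $t$ and summing over $j$ and $t$ then gives the lemma. Since $\psi_M\le1$, we may assume $\eta\le1/2$.

\paragraph{Near ties are independent given the value function.}
Write $Q_M=q+\xi$, where $q(s,a)$ is the mean of $r+V_M(s')$. On each layer, $q$ depends only on $V_M$ on the next layer. The joint density of $Q_M$ is therefore the product of the densities of the $\xi(s,a)$, evaluated at $Q_M(s,a)-q(s,a)$. Condition on the whole function $V_M$, which fixes $q$. The vectors $Q_M(s,\cdot)$ are then independent across states. Each is a vector of independent coordinates conditioned on its maximum.

Fix $s$, let $v=V_M(s)$, and let $f_a$ and $F_a$ be the density and distribution function of $q(s,a)+\xi(s,a)$ with $q$ held fixed. Put $\lambda_a=f_a(v)/F_a(v)$ and $\Lambda=\sum_a\lambda_a$. The maximizer is $a$ with probability $\lambda_a/\Lambda$. Given that it is some other action, $a$ belongs to $O_M(s)$ with probability $\theta_a=1-F_a(v-w)/F_a(v)$. Since $\log f_a$ is $(1/\sigma)$-Lipschitz,
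\[
\lambda_a\le1/\sigma,\qquad\theta_a\le we^{w/\sigma}\lambda_a\le2w\lambda_a\le\eta\lambda_a/\Lambda .
\]
In particular $\sum_a\theta_a\le\eta$. Hence $\pr(I_M(s)=\{a\})\ge\lambda_a/(2\Lambda)$, and
\[
\pr\big(a\in O_M(s)\setminus I_M(s)\big)\le\eta\lambda_a/\Lambda+\theta_a\le4\eta\,\pr\big(I_M(s)=\{a\}\big).
\]Let $(I_s,O_s)$ equal $(I_M(s),O_M(s))$ if $s$ is not deleted, and $(\emptyset,\emptyset)$ if it is. These pairs are independent across states. Put $p_{s,a}=\pr(I_s=\{a\})$. The set $O_s\setminus I_s$ is empty unless $I_s=\emptyset$, and deletion ensures that $\pr(I_s=\emptyset)\ge1/(2H)$. So
\begin{equation}\label{eq:rare}
\pr(a\in O_s\setminus I_s\mid I_s)\le8H\eta\,p_{s,a}.
\end{equation}

\paragraph{Enlarging the design one layer at a time.}
Condition also on the Poisson sample, which is independent of $\xi$ and of the deletions. Let $S_i$ consist of the sampled paths whose actions lie in the sets $O_s$ on layers $1,\dots,i$ and in the sets $I_s$ on later layers. Then $S^-=S_0\subseteq\dots\subseteq S_j=S^+$. By Lemma~\ref{lem:psi}(ii), it suffices to show that $\E\,\psi_M(S_{i-1},S_i)\le8H\eta\log|\M|$.

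Fix $i$ and condition on $(I_s,O_s)$ for all $s\notin\S_i$. Group the sampled paths that meet the requirements on the other layers into designs $X_{s,a}$, according to their pair $(s,a)$ on layer $i$. Then $S_{i-1}$ is the union of the $X_{s,a}$ with $a\in I_s$, and $S_i$ is the union of those with $a\in O_s$. For $M'\in\M$ put
\[
x_{s,a}(M')=\D^2\big(P_M^{X_{s,a}},P_{M'}^{X_{s,a}}\big),\qquad G(M')=\sum_{s\in\S_i}\sum_ap_{s,a}\,x_{s,a}(M').
\]
Let $\rho$ be the posterior on $\M$ after observing $S_{i-1}$, and let $\bar\rho=\E\rho$. Convexity of $\D^2$ and its subadditivity over products give
\[
\E\,\psi_M(S_{i-1},S_i)\le\E\sum_{M'}\rho(M')\sum_{s\in\S_i}\sum_{a\in O_s\setminus I_s}x_{s,a}(M')\le8H\eta\sum_{M'}\bar\rho(M')\,G(M').
\]
The second step uses \eqref{eq:rare} and the fact that, given the $I_s$, the posterior is independent of the $O_s$.

Since $M\in\M$, the weight $\rho(M')$ is at most the likelihood ratio of $M'$ to $M$. It is also at most one, so it is at most the square root of that ratio. Taking expectations, first over the observations and then over the independent sets $I_s$,
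\[
\bar\rho(M')\le\prod_{s\in\S_i}\Big(1-\sum_ap_{s,a}\,x_{s,a}(M')\Big)\le e^{-G(M')}.
\]
Thus $\sum\bar\rho\,G\le\sum\bar\rho\log(1/\bar\rho)\le\log|\M|$, which proves \eqref{eq:goal}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:sh}]
Fix $j$, $t$ and $\bar a=(a_1,\dots,a_j)$. Condition on the Poisson sample and the deleted states, so that the designs $S^\pm_{\bar a}(\zeta)$ depend only on $\zeta$. Let $v$ be the shift that raises $\zeta_{i,a_i}$ by $v_i=3w2^{j-i}$ for each $i\le j$. At any $s\in\S_i$, this raises $Q_M(s,a_i)$ by at least $v_i$. It raises the value of every other action by at most $\sum_{l>i}v_l=v_i-3w$. So if $a_i\in O_M(s)$ before the shift, then $I_M(s)=\{a_i\}$ after it. That is, $S^+_{\bar a}(\zeta)\subseteq S^-_{\bar a}(\zeta+v)$. By Lemma~\ref{lem:psi}(iii) and Condition~\ref{cond:sh},
\[
2\,\E_\zeta\,\psi_M(S^-_{\bar a},S^+_{\bar a})\le\E_\zeta\,\Phi\big(S^-_{\bar a}(\zeta+v)\big)-\E_\zeta\,\Phi\big(S^-_{\bar a}(\zeta)\big)\le\frac{3w2^j}{\sigma}\log|\M|.
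\]
Divide by $t$ and sum over $\bar a$, $j$ and $t$.
\end{proof}

\subsection{Proof for Section~\ref{sec:main}}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix $\xi$ with $\|\xi\|_\infty\le1$ and $C^*\le C$. Let $R_M$ be the log-likelihood ratio of $M$ to $M^*$, and let $D_M=\E_{(s,a)\sim\mu}\D^2(P_{M^*}(\cdot\mid s,a),P_M(\cdot\mid s,a))$. Then $\E\,e^{R_M/2}=(1-D_M)^n\le e^{-nD_M}$. By Markov's inequality and a union bound, with probability at least $1-1/n$,
\[
R_M/2\le\kappa-nD_M\qquad\text{for all }M\in\M .
\]
On this event $M^*\in\mathcal U$. Every $M\in\mathcal U$ has $R_M\ge-2\kappa$, and hence $D_M\le2\kappa/n$. By \eqref{eq:sub},
\[
\D^2(\pr^{\pi^*}_{M^*},\pr^{\pi^*}_M)\le7HC^*D_M\le14C^*H\kappa/n .
\]
So $W(M^*)\le\varepsilon$, and $M^*$ is eligible in Step 3. Both $M^*$ and $\hat M$ lie in $\mathcal U$ and have width at most $\varepsilon$, so they are $\varepsilon$-confusable. Also $L(\hat M)\le L(M^*)$. Theorem~\ref{thm:pair} gives
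\[
V^*-V^{\hat\pi}\le\min\big\{10H\varepsilon,\ cH\varepsilon^2(H+2L(M^*))\big\},
\]
and likewise with $\Lsh$. Off the event, the regret is at most $3H$. The quantity $L(M^*)$ is nonnegative and does not involve $\mu$. Take the expectation over $\xi$ and apply Lemma~\ref{lem:ind} or~\ref{lem:sh}, noting that $\log(2/\varepsilon)\le c\log n$.
\end{proof}

\subsection{Proofs for Section~\ref{sec:lower}}

We use Pinsker's inequality and $\KL(\mathrm{Ber}(x)\|\mathrm{Ber}(y))\le(x-y)^2/(y(1-y))$.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Take $k$ equally likely states and $\delta=\frac18\sqrt{Ck/n}\le\sigma/8$. In the model indexed by $v\in\{\pm1\}^k$, action $0$ has outcome $1/2$, and action $1$ at state $s$ has outcome $\mathrm{Ber}(1/2+v_s\delta)$. Let $\mu$ draw a uniform state and play action $1$ with probability $1/C$. Then $C^*\le C$ always. Flipping one $v_s$ changes the law of the data by at most $1/3$ in KL divergence, and so by at most $1/2$ in total variation.

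Let $E_s$ be the event that $|\xi(s,0)|\le\sigma/2$, $|\xi(s,1)-\xi(s,0)|\le\delta/2$ and $\|\xi\|_\infty\le1$. The Laplace density is at least $1/(2e\sigma)$ on $[-\sigma,\sigma]$, and $2ke^{-1/\sigma}\le1/2$. So $\pr(E_s)\ge c\delta/\sigma$ under either kind of noise. On $E_s$, the sign $v_s$ decides the best action at $s$, and the gap is at least $\delta/2$. For uniform $v$, any estimator errs there with probability at least $1/4$. The average of $\mathcal R$ over $v$ is thus at least $c\delta^2/\sigma$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pess}]
Let $p=1/(10\sqrt n)$, and take states $x$ and $y$ with probabilities $1-p$ and $p$. At $x$, both actions have outcome $\mathrm{Ber}(1/2)$ in $M^*$ and $\mathrm{Ber}(1/2-2p)$ in $M'$. At $y$, action $0$ has outcome $1/2$ in both models, while action $1$ has outcome $0$ in $M^*$ and $1$ in $M'$. Let $\mu$ draw the state from $P_0$, play uniformly at $x$, and play $0$ at $y$. Then $C^*\le2$.

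Every policy has $V^\pi_{M'}-V^\pi_{M^*}\le p-2p(1-p)<0$. So whenever $M'\in\hat{\mathcal U}$, the max-min policy is optimal for $M'$. It then plays $1$ at $y$ and has regret at least $p/4$. The two laws of the data have KL divergence at most $16np^2=0.16$, and so total variation below $0.3$. Hence $M'\in\hat{\mathcal U}$ with probability at least $0.6$ under $M^*$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:horizon}]
Put $g=\sigma2^{-H}$ and $\delta=14g$. We define models $M_\theta$ for $|\theta|\le2\delta$, and then select two of them.

\paragraph{Construction.}
Let $b$ range over the vectors with $b_1=2\sigma$ and $b_h\in g\mathbb Z\cap[-2\sigma,2\sigma]$ for $2\le h\le H$. For each $b$, layer $h$ has a main state $x_h^b$ and two side states $z_h^{b,0}$ and $z_h^{b,1}$. The initial state is $x_1^b$ with $b$ uniform.

At these states, action $0$ has outcome $1/2$ and action $1$ has outcome $1/2-b_h$, with two exceptions. At $z_h^{b,i}$, action $1-i$ has outcome $0$. At $x_H^b$, action $1$, which we call \emph{special}, has outcome $\mathrm{Ber}(1/2-b_H+\theta)$.

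From $z_h^{b,i}$, both actions lead to $z_{h+1}^{b,i}$, so action $i$ is optimal there. At $x_h^b$ with $h<H$, one action \emph{continues}: it leads to $x_{h+1}^b$ with probability $g$ and to $z_{h+1}^{b,0}$ otherwise. The other action leads to $z_{h+1}^{b,1}$. The continuing action is $0$ for $h=1$ and $1$ for $h\ge2$.

Subtract the constant $1/2+\zeta_{h,0}$ from all rewards on layer $h$. Let $y_h=\zeta_{h,1}-\zeta_{h,0}-b_h$ and $Y_h=\sum_{l\ge h}y_l$. Then $z_h^{b,0}$ has value $0$, $z_h^{b,1}$ has value $Y_h$, and the main states have values in $[-1,1]$. Also $y_1\in[-3\sigma,-\sigma]$. Let $\chi(\pi)$ be the probability that $\pi$ plays a special action, so that $V^\pi_{M_\theta}=V^\pi_{M_0}+\theta\chi(\pi)$. It follows that $\chi_\theta=\chi(\pi_{M_\theta})$ is nondecreasing in $\theta$.

\paragraph{The optimal policy is steered to near ties.}
Suppose an optimal policy continues at all of $x_1^b,\dots,x_{H-1}^b$. The first decision gives $Y_1\le g$, so $Y_2-g\le3\sigma$. Each later decision gives $y_h\ge Y_{h+1}-g$, that is, $Y_h-g\ge2(Y_{h+1}-g)$. Hence $y_H\le g+3\sigma2^{2-H}=13g$. The special action is optimal only if $y_H+\theta\ge0$, so $\chi_{-\delta}=0$ for every $\zeta$.

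Conversely, for every $\zeta$ we can choose $b_H,\dots,b_2$ in turn so that $y_H\in(0,g]$ and $y_h\in(Y_{h+1}+g,Y_{h+1}+2g]$. Then $Y_h+2g\le2(Y_{h+1}+2g)$, so $Y_2+2g\le3\sigma/4$. This shows that the chosen $b_h$ lie in $[-2\sigma,2\sigma]$ and that $Y_1<-g$. For this $b$ and $\theta=0$, it is strictly optimal to continue throughout and then play the special action. Therefore
\[
\chi_0\ge\big(g/(2^{H+2}+1)\big)^{H-1}\ge2^{-k}\qquad\text{for an integer }k=O(H^2).
\]

\paragraph{Selecting two models.}
Let $\theta_i=i\delta/(2k)$ for $0\le i\le2k$. For every $\zeta$, at least $k$ of the $2k$ indices $i\ge1$ satisfy $\chi_{\theta_i}\le2\chi_{\theta_{i-1}}$. By pigeonhole there are a fixed $i$ and a fixed $p\in\{2^{-k},\dots,\frac12,1\}$ such that the event
\[
E=\{p\le\chi_{\theta_{i-1}},\ \chi_{\theta_i}\le4p\}
\]
has probability at least $1/(2k+2)$. Take $\M=\{M_{-2\delta},M_{\theta_i}\}$.

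Fix any policy $\pi$. Comparing it with $\pi_{M_{-\delta}}$ shows that its regret in $M_{-2\delta}$ is at least $\delta\chi(\pi)$. Comparing it with $\pi_{M_{\theta_{i-1}}}$ shows that its regret in $M_{\theta_i}$ is at least $(\chi_{\theta_{i-1}}-\chi(\pi))\delta/(2k)$. On $E$, the two regrets sum to at least $p\delta/(2k)$.

Let $\mu$ be the average of the occupancies $d^\pi$ of the two optimal policies, so that $C^*\le2$ in both models. On $E$, it puts mass at most $4p$ on special actions, and the KL divergence per observation is at most $4p(3\delta)^2\cdot16/3=192p\delta^2$. Take $n=\lfloor1/(400p\delta^2)\rfloor$, which satisfies $n\ge2$ and $\log n=O(H^2)$. On $E$, the two laws of the data are then within $1/2$ in total variation. The two smoothed regrets thus sum to at least
\[
\frac1{2k+2}\cdot\frac12\cdot\frac{p\delta}{2k}\ge\frac{c}{k^2\delta n}\ge\frac{c\,2^H}{H^4\sigma n}.\qedhere
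\]
\end{proof}

\subsection{Proof for Section~\ref{sec:value}}

\begin{proof}[Proof of Theorem~\ref{thm:greedy}]
The action at $s$ does not affect the probability of reaching $s$. So every policy reaches $s$ with probability at most $CH\min_a\mu(s,a)$, and
\[
V^*-V^{\hat\pi}\le CH\sum_s\min_a\mu(s,a)\,\Delta_{M^*}(s,\hat\pi(s)).
\]
Fix $s$, and condition on the data and on $\xi$ in later layers. This fixes the errors $e_a=\hat f(s,a)-Q^*(s,a)$. Under either condition, $G_{aa'}=Q^*(s,a)-Q^*(s,a')$ has conditional density at most $1/\sigma$ for $a\ne a'$. Greediness gives
\[
\Delta_{M^*}(s,\hat\pi(s))\le\sum_{a\ne a'}G_{aa'}\,\ind\{0<G_{aa'}\le e_{a'}-e_a\}.
\]
The conditional mean of the right side is at most $\sum_{a<a'}(e_a-e_{a'})^2/(2\sigma)\le A\sum_ae_a^2/(2\sigma)$. Summing over $s$ completes the proof.
\end{proof}

\section{Concluding Remarks}

After a small random perturbation of the rewards, offline RL has regret of order $1/n$, up to logarithms, for every finite model class and under coverage of the optimal policy alone. This is faster than the generic margin condition can certify and faster than max-min pessimism achieves. The rate comes from preferring models whose behavior at near ties is predictable from their behavior elsewhere.

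The result is statistical: the estimator enumerates the class, and we do not claim that it is computationally efficient. Our upper bound has two factors of $\log|\M|$ where the lower bound has one, and we did not optimize the power of $H$. The proofs also use the layered structure, so the time-homogeneous discounted case remains open.

\end{document}
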